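# Minimax Markov Parameter Identification at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the $k$-th Markov parameter of a Linear Time-Invariant (LTI) system with real poles can be inferred from the first $T$. For exact data, we show that the minimax error is at least one half of a binomial tail, and is asymptotic to this value when $T\ll k\ll T^2$. This corrects and sharpens the bias bound of Li and Mo, and replaces the constant $1/(4e)$ of Newman and Rivlin by the best possible one. For $N$ noisy episodes, we show that the normalized minimax error is $e^{-J}$ up to an absolute power of $2+J$. The exponent $J$ is explicit, and the estimate is uniform in $k$, $T$, $N$ and the pole radius. The lower bound holds for all estimators, and regularized uniform approximation attains it up to the same power.

## 1. Introduction

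The input-output behavior of an LTI system is encoded in its Markov parameters $H_1,H_2,\dots$, of which an experiment reveals only finitely many. One line of work discards the remaining ones and bounds the truncation error (Tu et al., 2017). Another fits a parametric model, by the Ho-Kalman algorithm (Oymak and Ozay, 2019) or by atomic norm regularization (Shah et al., 2012). More recently, Li et al. (2025) find the optimal decay rate of the bias for models with preselected poles.

Li and Mo (2023) instead estimate $H_k$ by a linear combination of $H_1,\dots,H_T$. For poles in $[-\rho,\rho]$ and residues of total magnitude at most $\Gamma$, their main theorem, after a correction explained in Remark 1, reads

$$|H_k-\hat H_k|\le\Gamma\rho^{k-1}\min\Big\{2e^{-\frac{(T-1)^2}{2(k-1)}},\ \tfrac12\Big\}.\tag{1}$$

The underlying problem is the approximation of a monomial by polynomials of lower degree. Newman and Rivlin (1976) locate its value within a factor $4e$ of a binomial tail, and the computations of Nakatsukasa and Trefethen (2018) suggest that the right multiple of this tail is about $1/2$.

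However, these results require exact data. For noisy data, Li and Mo bound the error by the value of a regularized program, but they neither evaluate it nor give a lower bound. Noisy extrapolation is understood in some related settings. Demanet and Townsend (2019) treat oversampled analytic functions. Closest to our problem, Brown and Grabovsky (2024) obtain a sharp power law for completely monotone functions observed on a whole interval. In their setting the error vanishes with the noise, whereas $T$ samples leave a bias. The question is therefore how noise and finite length interact.

The contributions of this paper are the following.

- For exact data, we prove the Newman-Rivlin lower bound with the optimal constant $1/2$. We also asymptotically halve their upper bound when $T\ll k\ll T^2$, so that the two bounds meet (Theorem 1).
- For every signal-to-noise ratio above one, we replace (1) by upper and lower bounds with the same explicit exponent (Theorem 2).
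- We locate the episode length beyond which longer experiments do not improve the exponent, and the number of episodes beyond which more episodes do not (Corollary 3).

Section 2 sets up the problem. Sections 3 and 4 treat exact and noisy data, Section 5 evaluates the results on an example, and Section 6 concludes. The proofs are in the appendices.

## 2. Problem Formulation

We study the single-input single-output system

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,$$

where $\{w_t\}$ and $\{v_t\}$ are independent centered white Gaussian sequences with covariances $Q\succeq0$ and $R\ge0$.

**Assumption 1.** $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_j\in[-\rho,\rho]$, $B$ is the all-one vector, and $C=[c_1\ \cdots\ c_n]$ satisfies $\|C\|_1\le\Gamma$. The numbers $\rho,\Gamma>0$ are known, and $n$ is arbitrary.

This is the class of Li and Mo, who write $C_m$ for $\Gamma$. We fix $k>T\ge2$ and put $m=k-1$, so the target is $H_k=\sum_jc_j\lambda_j^m$. The truncation estimate $\hat H_k=0$ has worst-case error $\Gamma\rho^m$.

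We write $\|\cdot\|_{\infty,\rho}$ for the uniform norm on $[-\rho,\rho]$. The constants in $\lesssim$, $\asymp$ and $O(1)$ are absolute.

## 3. Identification in the Noise-Free Case

Let $\mathcal E_k(T,\infty)$ be the smallest worst-case error of any estimator that is given $H_1,\dots,H_T$ exactly. Li and Mo use $\hat H_k=\sum_{t=0}^{T-1}\alpha_tH_{t+1}$, with coefficients from the following problem.

**Problem 1.** Minimize $\big\|\lambda^m-\sum_{t=0}^{T-1}\alpha_t\lambda^t\big\|_{\infty,\rho}$ over $\boldsymbol\alpha\in\mathbb R^T$.

Its value is $\rho^mE$, where $E$ denotes the value for $\rho=1$.

### 3.1 Performance Analysis

Let $p=\Pr(|Z_m|\ge T)$, where $Z_m$ is a sum of $m$ independent uniform signs. The following theorem is proved in Appendix A.

**Theorem 1.** *The estimator of Problem 1 is minimax, $\mathcal E_k(T,\infty)=\Gamma\rho^mE$, and*

$$\frac12\le\frac Ep\le\min\Big\{1,\ \frac12+\frac{6T}m+\frac{32m}{T^2}\Big\}.\tag{2}$$

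*In particular, $\mathcal E_k(T,\infty)\sim\frac12\Gamma\rho^mp$ when $m/T\to\infty$ and $m/T^2\to0$, and the lower constant $1/2$ cannot be increased.*

The bounds of Newman and Rivlin are $1/(4e)\le E/p\le1$. Hoeffding's inequality gives $p\le2e^{-T^2/(2m)}$, so (2) implies the exponential bound in (1).

**Remark 1.** Li and Mo state (1) with $k-1$ in place of $2(k-1)$. The estimate they quote from Saibaba (2021) contains the factor $2$, and it is needed. For $T=12$ and $k=13$, Chebyshev's theorem gives $E=2^{-11}\approx4.9\times10^{-4}$, whereas $2e^{-121/12}\approx8.4\times10^{-5}$.

## 4. Identification in the Noisy Scenario

We keep the episodic experiment of Li and Mo.

**Assumption 2.** The outputs $y_1,\dots,y_T$ following a unit impulse are recorded in $N$ independent episodes. Each episode starts from a steady state $x_0\sim\mathcal N(0,P)$, where $P=APA^\top+Q$. The output variance satisfies $CPC^\top+R\le\Sigma$ for a known $\Sigma>0$.

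Define

$$\mathcal E_k(T,N)=\inf_{\hat H_k}\ \sup\ \big(\mathbb E|H_k-\hat H_k|^2\big)^{1/2},$$

where the infimum is over all estimators and the supremum is over all systems satisfying Assumptions 1 and 2. We assume $N\Gamma^2>\Sigma$ and put

$$L=\tfrac12\log\frac{N\Gamma^2}\Sigma,\qquad\kappa=\log\frac1\rho,\qquad\sigma=\sinh\kappa.$$

### 4.1 Identification Algorithm

Let $\tilde H_t$ be the average of $y_t$ over the episodes, and let $\hat H_k=\sum_{t=0}^{T-1}\alpha_t\tilde H_{t+1}$. Li and Mo choose the coefficients as follows.

**Problem 2.** Minimize $\big\|\lambda^m-\sum_{t=0}^{T-1}\alpha_t\lambda^t\big\|_{\infty,\rho}^2+e^{-2L}\|\boldsymbol\alpha\|_1^2$ over $\boldsymbol\alpha\in\mathbb R^T$.

Each $\tilde H_t$ is unbiased with variance at most $\Sigma/N$. Hence, as they observe, the mean squared error is at most $\Gamma^2$ times this objective.

### 4.2 Minimax Identification Error

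The exponent depends on one scalar $\xi\in(0,\xi_*]$, where $\xi_*=T^2/(2\rho)$. Set

$$b=\begin{cases}T,&\xi\ge\sigma T^2,\\ \sqrt{\xi/\sigma},&\xi<\sigma T^2,\end{cases}\qquad q(t)=\frac{\xi-\sigma t^2}{t\sqrt{b^2-t^2}}\quad(0<t<b).$$

Let $a$ be the smallest root of $q(t)=1$, and put

$$\ell(\xi)=\int_0^a\operatorname{arcosh}q(t)\,dt,\qquad L_*=T\operatorname{arsinh}(1/\rho).$$

Appendix B.1 shows that $\ell$ is an increasing bijection from $(0,\xi_*]$ onto $(0,L_*]$. Choose $\xi$ by $\ell(\xi)=\min\{L,L_*\}$ and define

$$J=\int_m^\infty\Big[\kappa+\operatorname{arsinh}\frac{\xi-\sigma z^2}{z\sqrt{z^2-b^2}}\Big]dz.\tag{3}$$

The following theorem, proved in Appendix B, is our main result.

**Theorem 2.** *There is an absolute constant $c_0$ such that, for all $\rho>0$, $k>T\ge2$ and $N>\Sigma/\Gamma^2$,*

$$(2+J)^{-c_0}e^{-J}\le\frac{\mathcal E_k(T,N)}{\Gamma\rho^{k-1}}\le(2+J)^{c_0}e^{-J}.\tag{4}$$

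*The estimator of Problem 2 achieves the upper bound.*

To describe the regimes of $J$, let

$$\chi(s)=\int_0^{\pi/2}\frac{s\,d\theta}{\sqrt{1+s^2\sin^2\theta}},\qquad J_\infty=\frac{m+T}2\log\Big(1+\frac Tm\Big)+\frac{m-T}2\log\Big(1-\frac Tm\Big),$$

with $0\log0=0$. The next result is proved in Appendix C.

**Corollary 3.**

1. *We have $J\le J_\infty$, with equality if and only if*
$$N\ge N_*=\frac\Sigma{\Gamma^2}\Big(\frac{1+\sqrt{1+\rho^2}}\rho\Big)^{2T}.$$
*In that case $\mathcal E_k(T,N)/\mathcal E_k(T,\infty)\le(2+J_\infty)^{O(1)}$. If instead $\rho$, $m/T$ and $L/L_*<1$ are fixed, this ratio grows exponentially in $T$.*
2. *If $\rho<1$, then for fixed $k$ and $N$ the exponent $J$ is the same for all $T$ with $L/\chi(\sigma)\le T<k$.*
3. *If $\rho\le1$ and $T_e=\min\{T,L/\kappa\}$, with $T_e=T$ for $\rho=1$, then*
$$J\asymp\frac{T_e\min\{T_e,L\}}k.$$

Thus, for $\rho\le1$, truncation can be beaten by a large factor exactly when $k\ll T_e\min\{T_e,L\}$. The range $k\ll T^2$ suggested by (1) requires a signal-to-noise ratio exponential in $T$.

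**Remark 2.** For $\rho=1$, fixed $m/T>1$ and $L/T\to0$, formula (3) gives $J\sim\frac2\pi L\arcsin(T/m)$. This limit is the power law of Brown and Grabovsky (2024).

**Remark 3.** The lower bound uses process noise. If only measurement noise is allowed, the upper bound is unchanged, and the lower bound holds with $N$ replaced by $NT$ in the definition of $J$ (Appendix B.4).

## 5. Numerical Example

We evaluate the formulas at $\rho=0.95$ and $T=12$, the values used by Li and Mo. No simulation is involved.

For $k=22$ we have $p=7547/2^{20}$, so Theorem 1 gives $0.0035<E<0.0072$. The bound (1) is about $0.11$, and the Newman-Rivlin lower bound is about $0.00066$.

The two thresholds in Corollary 3 occur at $N\Gamma^2/\Sigma\approx6.9$ and $N\Gamma^2/\Sigma\approx3.7\times10^9$. Between them, both the noise and the episode length enter the exponent, and the full formula (3) is needed.

## 6. Conclusion

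This paper gives the optimal lower constant for noise-free Markov parameter identification, and the exact minimax exponent for noisy data. In particular, no nonlinear estimator has a better worst-case exponent than regularized uniform approximation. We have not optimized $c_0$, and the exact polynomial factor in (4) remains open.

## Appendix A. Proof of Theorem 1

**Reduction to approximation.** The estimator of Problem 1 has error at most $\Gamma\rho^mE$. Conversely, by duality for best uniform approximation, there is a finitely supported signed measure on $[-\rho,\rho]$ of total variation $\Gamma$ whose moments of order below $T$ vanish and whose $m$-th moment is $\Gamma\rho^mE$. This measure and its negative define two systems with the same data. Hence $\mathcal E_k(T,\infty)=\Gamma\rho^mE$.

Let $d\in\{T-2,T-1\}$ have the parity of $m$, and put

$$r=\frac{m-d}2\ge1,\qquad\psi(w)=\sum_{j=1}^r\binom m{r-j}w^j,\qquad\Psi=\psi(1)=2^{m-1}p.$$

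Write $x=\cos\theta$ and $w=e^{2i\theta}$. By the binomial expansion of $\cos^m\theta$, for every real $s$,

$$2^{1-m}\operatorname{Re}\big[e^{id\theta}(\psi(w)-s)\big]=x^m-(\text{a polynomial of degree at most }d).\tag{A.1}$$

The choice $s=0$ gives the known bound $E\le p$.

If $d=0$, then $T=2$ and $m$ is even. The values of $x^m$ at $-1,0,1$ give $E\ge1/2$, and (2) follows. From now on let $d\ge1$.

We take $s=\Psi/2$ and study

$$D=|\psi-\Psi/2|^2-\Psi^2/4=|\psi|^2-\Psi\operatorname{Re}\psi.$$

The use of nearly circular error curves is familiar from the Carathéodory-Fejér method (Gutknecht and Trefethen, 1982). Here we prove the exact inequality $D\ge0$.

**An expansion of $D$.** The polynomial $\psi(w)$ is the coefficient of $u^r$ in $(1+u)^muw/(1-uw)$. For small real $u$,

$$\operatorname{Re}\frac{uw}{1-uw}+\frac12=\frac{(1-u^2)/2}{(1+u)^2-4x^2u},\qquad\operatorname{Im}\frac{e^{-i\theta}uw}{1-uw}=\frac{u(1+u)\sin\theta}{(1+u)^2-4x^2u}.$$

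Expand in powers of $4x^2u/(1+u)^2$. With $f_j=\frac{4^j}{m-2j}\binom{m-2j}{r-j}>0$, this gives

$$\operatorname{Re}\psi=\frac d2\sum_{j=0}^rf_jx^{2j}-\frac12\binom mr,\qquad\operatorname{Im}(e^{-i\theta}\psi)=\sin\theta\sum_{j=0}^r(r-j)f_jx^{2j}.\tag{A.2}$$

Let $\omega=r\binom mr$. The ratio of consecutive binomial coefficients yields

$$w(1+w)\psi'+(m-r-rw)\psi=\omega w.\tag{A.3}$$

Equivalently, $\cos\theta\,\partial_\theta\psi+(m\sin\theta+id\cos\theta)\psi=i\omega e^{i\theta}$. Multiply by $2\bar\psi$, take real parts and use (A.2):

$$(2m-x\partial_x)|\psi|^2=2\omega\sum_{j=0}^r(r-j)f_jx^{2j}.$$

Since $|\psi|^2$ is a polynomial in $x^2$ of degree below $r$, comparison of coefficients gives

$$|\psi|^2=\omega\sum_{j=0}^r\frac{r-j}{m-j}f_jx^{2j}.\tag{A.4}$$

Therefore

$$D=\frac\Psi2\binom mr+\sum_{j=0}^r\Big[\omega\frac{r-j}{m-j}-\frac{d\Psi}2\Big]f_jx^{2j}.\tag{A.5}$$

**Lower bound.** The bracket in (A.5) decreases in $j$, and $D=0$ at $x=1$. So there is an index $j_0$ such that the coefficient of $x^{2j}$ in $D$ is nonnegative for $j\le j_0$ and nonpositive for $j>j_0$. Hence $D(x)\ge x^{2j_0}D(1)=0$ on $[-1,1]$. That is, $|\psi-\Psi/2|\ge\Psi/2$ on the unit circle.

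The polynomial $\psi-\Psi/2$ has a zero in $(0,1)$. By the argument principle, the argument of $e^{id\theta}(\psi-\Psi/2)$ moves continuously from $0$ to at least $(d+2)\pi$ as $\theta$ runs over $[0,\pi]$. Thus (A.1) alternates in sign at $d+3\ge T+1$ points, with modulus at least $p/2$ at each. The theorem of de la Vallée Poussin gives $E\ge p/2$.

**Upper bound.** We may assume $6T/m+32m/T^2<1/2$. Then $d\ge T/2$ and $\sqrt m\le d\le m/2$.

Put $v=\omega/\Psi$. At $w=1$, (A.3) reads $2\psi'(1)+d\Psi=\omega$, so $v\ge d$. Letting $\theta\to0$ in (A.2) gives

$$\sum_j(r-j)f_j=2\psi'(1)-\Psi=(v-d-1)\Psi,\qquad\sum_jf_j=\Big(2+\frac vr\Big)\frac\Psi d.$$

Now (A.4) at $x=1$ implies $v(v-d-1)\le m$. Hence $v\le d+2m/d\le3d$. Since $r\ge m/4$, we also have $v/r\le12d/m\le6$. Using $(r-j)/(m-j)\le1/2$ in (A.5), we obtain

$$\frac D{\Psi^2}\le\frac v{2r}+\frac{v-d}{2d}\Big(2+\frac vr\Big)\le\frac{6d}m+\frac{8m}{d^2}.$$

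Finally, (A.1) gives $E/p\le\max\sqrt{1/4+D/\Psi^2}\le1/2+\max D/\Psi^2$. This proves (2). ∎

## Appendix B. Proof of Theorem 2

Both bounds come from one Blaschke product whose zeros are sampling times. Such products are classical in Müntz approximation (Borwein and Erdélyi, 1995). The zeros follow an equilibrium measure whose density is capped by that of the sampling lattice. This idea is due to Rakhmanov (1996); see Dragnev and Saff (1997) for external fields and Beckermann and Gryson (2010) for rational functions. We verify directly all the properties that we need.

### B.1 The equilibrium measure

Put $\beta=\xi/b^2$, $\beta'=\beta-\sigma$ and $y=\sqrt{b^2/t^2-1}$. Then

$$q(t)=\beta y+\beta'/y,\qquad0<\beta\le e^\kappa/2,\qquad0\le\beta'\le e^{-\kappa}/2,$$

and $\beta'=0$ whenever $b<T$. Thus $\inf q=2\sqrt{\beta\beta'}\le1$, with equality only for $\xi=\xi_*$. It follows that

$$F=\{t\in(0,b):q(t)\ge1\}=(0,a]\cup[a',b)$$

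for some $a'\in[a,b]$. The second interval is empty if $\beta'=0$. On $(0,a)$ we have $y^2\ge\beta'/\beta$, and hence

$$\beta y\le q\le2\beta y\le2\beta b/t.\tag{B.1}$$

**The function $\ell$.** By (B.1) and dominated convergence, $\ell$ is continuous, and $\ell\le\pi\beta b\to0$ as $\xi\to0$. Where $b<T$, $\ell$ is proportional to $b$. Where $b=T$, $q$ increases pointwise with $\xi$. So $\ell$ is strictly increasing.

At $\xi_*$ we have $q=\cosh\log(y/\rho)$, and integration by parts gives

$$\ell(\xi_*)=T\int_\rho^\infty\frac{dy}{y\sqrt{1+y^2}}=L_*.$$

Thus $\xi$ is well defined. For this $\xi$, set

$$d\nu(s)=\frac1\pi\arcsin\min\{1,q(s)\}\,ds\ \text{ on }(0,b),\qquad U(t)=\int\log\Big|\frac{t+s}{t-s}\Big|\,d\nu(s).$$

The density $\nu'$ is at most $1/2$, with equality exactly on $F$.

**Lemma 4.** *We have $U(m)=J$. Moreover, $U(t)+\kappa t\le L$ on $(0,b)$, and $U(t)+\kappa t\ge L$ on $(0,T)\setminus F$.*

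*Proof.* For $u\in\mathbb C\setminus[0,b^2]$, let $\zeta=\sqrt{1-b^2/u}$ with $\operatorname{Re}\zeta>0$, and put

$$\Phi(u)=\operatorname{arsinh}(\beta\zeta-\beta'/\zeta)-\kappa.$$

The real part of $\beta\zeta-\beta'/\zeta$ is $(\beta-\beta'/|\zeta|^2)\operatorname{Re}\zeta$. Where it vanishes, the imaginary part has modulus $2\beta|\operatorname{Im}\zeta|<2\sqrt{\beta\beta'}\le1$. So the cuts $\pm i[1,\infty)$ of the principal branch are avoided, and $\Phi$ is analytic. It commutes with conjugation, vanishes at infinity, and grows at most logarithmically at $0$ and $b^2$.

As $u\to t^2+i0$ with $0<t<b$, we have $\zeta\to iy$ and $\beta\zeta-\beta'/\zeta\to iq(t)$. Hence $\operatorname{Im}\Phi(t^2+i0)=\pi\nu'(t)$, and Cauchy's formula gives

$$\Phi(z^2)=\int\frac{2s\,d\nu(s)}{s^2-z^2}=\frac d{dz}\int\log\frac{z+s}{z-s}\,d\nu(s).$$

Integration over $z\in(m,\infty)$ yields $U(m)=J$.

The potential $U$ is continuous and $U(0)=0$. Taking real parts of the boundary values gives

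$$U'(t)+\kappa=\begin{cases}\operatorname{arcosh}q(t),&0<t<a,\\0,&a<t<a',\\-\operatorname{arcosh}q(t),&a'<t<b.\end{cases}$$

So $U+\kappa t\le\ell(\xi)\le L$ on $(0,b)$, and $U+\kappa t=\ell(\xi)$ on $[a,a']$. If $b<T$, then $a'=b$ and $U'+\kappa=\operatorname{arsinh}(\beta\zeta)>0$ for $t>b$. This proves the last claim when $L<L_*$. When $L\ge L_*$, we have $F=(0,T)$ and that claim is vacuous. ∎

**Size of the measure.** Let $M=b\min\{1,\max(\beta,\beta')\}$. We have $\nu'\asymp\min\{1,q\}$ and

$$sq(s)=b\,\frac{\beta(1-s^2/b^2)+\beta's^2/b^2}{\sqrt{1-s^2/b^2}}.$$

Therefore $s\nu'(s)\lesssim M/\sqrt{1-s/b}$ on $(0,b)$, and $s\nu'(s)\gtrsim M$ for $s^2/b^2\in[\frac14,\frac34]$. By convexity,

$$\frac{2s}m\le\log\frac{m+s}{m-s}\le\frac bm\log\frac{b+s}{b-s}.$$

Integrating against $\nu$, we find

$$J\asymp bM/m.\tag{B.2}$$

Put $K=2+J$ and $X_t=Km/t\ge2$ for $0<t\le m$. Every interval $I\subset[t/3,\infty)$ satisfies

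$$\nu(I)\lesssim X_t\sqrt{|I|/t}.\tag{B.3}$$

Indeed, $\nu(I)=0$ unless $b\ge t/3$. In that case the density bound and (B.2) give $\nu(I)\lesssim(M/t)\sqrt{b|I|}\lesssim X_t\sqrt{|I|/b}$.

### B.2 Rounding to sampling times

Let $\Lambda$ be the set of integers in $(0,T)$ with the parity of $m$, and let $V(t)=\nu([t,\infty))$. Define

$$S_0=\{t\in\Lambda:\lfloor V(t)\rfloor>\lfloor V(t+2)\rfloor\},\qquad S=S_0\cup(\Lambda\cap F),\qquad\Pi(z)=\prod_{s\in S}\frac{z-s}{z+s}.$$

Then $S\subset(0,b)$. Since $\nu'\le1/2$, we have $\#(S_0\cap[t,\infty))=\lfloor V(t)\rfloor$ for $t\in\Lambda$. Also, $t\in\Lambda$ belongs to $S_0$ whenever $[t,t+2]\subset F$, so $\#(S\setminus S_0)\le2$. Consequently, for every interval $I$,

$$|\#(S\cap I)-\nu(I)|\lesssim1,\qquad\text{and}\qquad\sum_{s\in S}s\lesssim b+\int s\,d\nu\lesssim Km.\tag{B.4}$$

Write $\epsilon_t=e^{-L}\rho^{-t}$.

**Lemma 5.** *There is an absolute integer $\mu\ge2$ such that:*

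- *(a) $|\log\Pi(m)+J|\lesssim\log K$, and $m-s\gtrsim m/K^2$ for $s\in S$;*
- *(b) $t|\Pi'(t)|\ge X_t^{1-\mu}\epsilon_t$ for $t\in S$;*
- *(c) $|\Pi(t)|\le X_t^{\mu-1}\epsilon_t$ for $t\in\Lambda$;*
- *(d) $t|\Pi(t+2)-\Pi(t)|\le X_t^{\mu-1}\max\{\epsilon_t,\epsilon_{t+2}\}$ whenever $t,t+2\in\Lambda$.*

*Proof.* We first show that

$$t-s\gtrsim t/X_t^2\qquad\text{for }s<t\text{ in }S\cup\{m\}.\tag{B.5}$$

Since $t-s\ge2$, we may assume $t\ge6$ and $s\ge t/2$. If $s,t\in S_0\cup\{m\}$, then $\nu([s,t+2])\ge1$, and (B.3) gives (B.5). Otherwise one of the two points lies in $\Lambda\cap F$. The components of $F$ have the form $(0,a]$, $[a',T)$ or $(0,T)$, so this point is an endpoint of a unit interval of mass $1/2$. Then (B.3) gives $t\lesssim X_t^2$, and (B.5) follows again.

Let $\varrho(t,s)=|t-s|/(t+s)$. Fix $t\in\Lambda\cup\{m\}$ and put $\eta=\eta_0X_t^{-2}$. By (B.5) and the monotonicity of $X_t$, we can choose the absolute constant $\eta_0\le1$ so that $\varrho(t,s)\ge\eta$ whenever $s$ and $t$ are distinct points of $S\cup\{m\}$. Define

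$$\Pi^\sharp(v)=\prod_{s\in S}\max\{\eta,\varrho(v,s)\},\qquad I_u=\{s>0:\varrho(t,s)<u\}.$$

Each $I_u$ is an interval, and

$$-\log\Pi^\sharp(t)=\int_\eta^1\#(S\cap I_u)\frac{du}u,\qquad U(t)=\int_0^1\nu(I_u)\frac{du}u.$$

For $u\le\eta\le1/4$, (B.3) gives $\nu(I_u)\lesssim X_t\sqrt u$, so this range contributes $O(1)$. For $u>\eta$ we use (B.4). Together these give

$$|\log\Pi^\sharp(t)+U(t)|\lesssim\log X_t.\tag{B.6}$$

For $t=m$ we have $\Pi^\sharp(m)=\Pi(m)$, so (B.5) and (B.6) give (a).

For $t\in S$ we have $2t|\Pi'(t)|=\prod_{s\ne t}\varrho(t,s)\ge\Pi^\sharp(t)$, and $e^{-U(t)}\ge\epsilon_t$ by Lemma 4. This gives (b).

Claim (c) is trivial on $S$. If $t\in\Lambda\setminus S$, then $t\notin F$, so $e^{-U(t)}\le\epsilon_t$ by Lemma 4. Now (c) follows from $|\Pi|\le\Pi^\sharp$.

Claim (d) is trivial if both points lie in $S$. Otherwise rename them $t\notin S$ and $t'=t\pm2$, so that $t/3\le t'\le3t$. For $v\ge t/3$, (B.4) gives

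$$\frac1\eta\sum_{s\in S}\frac{2s}{(v+s)^2}\le\Theta,\qquad\text{with }\Theta\asymp X_t^3/t.$$

On this half-line, $|\Pi'|\le\Theta\Pi^\sharp$ and $\log\Pi^\sharp$ is $\Theta$-Lipschitz. If $\Theta\le1$, then $|\Pi(t')-\Pi(t)|\le2e^2\Theta\Pi^\sharp(t)$, and (d) follows from (B.6) and Lemma 4. If $\Theta>1$, then $t\lesssim X_t^3$, and (d) follows from (c) at both points, after enlarging $\mu$. ∎

The losses in Lemma 5 grow as $t/m$ decreases. We cancel them with the weight

$$W(z)=\frac{mz^\mu}{(z+m)^{\mu+1}}.$$

For $0<t\le m$, it satisfies

$$W(m)=2^{-\mu-1},\qquad0<W(t)\le(K/X_t)^\mu,\qquad|W'(t)|\le\mu W(t)/t.\tag{B.7}$$

### B.3 Upper bound

For $0<x\le1$, consider $x^zW(z)/\big(\Pi(z)(z-m)\big)$ in the right half-plane. It has simple poles at $S\cup\{m\}$ and is $O(|z|^{-2})$ at infinity. On the imaginary axis its modulus is at most $m/(|z|^2+m^2)$. The residue theorem gives

$$\Big|\frac{W(m)}{\Pi(m)}x^m-\sum_{t\in S}\frac{W(t)}{\Pi'(t)(m-t)}x^t\Big|\le\frac12.$$

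Set

$$\alpha_t=\rho^{m-t}\frac{\Pi(m)W(t)}{W(m)\Pi'(t)(m-t)}\quad(t\in S),\qquad\alpha_t=0\quad(t\notin S).$$

All the powers involved have the same parity, so the estimate extends to $[-1,1]$. After scaling by $\rho$,

$$\Big\|\lambda^m-\sum_t\alpha_t\lambda^t\Big\|_{\infty,\rho}\le2^\mu\rho^m\Pi(m).$$

By Lemma 5(a,b), (B.7) and (B.4),

$$e^{-L}\|\boldsymbol\alpha\|_1=\frac{\rho^m\Pi(m)}{W(m)}\sum_{t\in S}\frac{\epsilon_tW(t)}{|\Pi'(t)|(m-t)}\le K^{O(1)}\rho^m\Pi(m)\sum_{t\in S}\frac tm\le K^{O(1)}\rho^m\Pi(m).$$

By Lemma 5(a), the value of Problem 2 is therefore at most $K^{O(1)}\rho^{2m}e^{-2J}$. This proves the upper bound in (4).

### B.4 Lower bound

We use Le Cam's two-point method, as is standard for linear functionals (see Donoho, 1994).

**The signal.** The function $G=\Pi W$ is real, rational and strictly proper, with poles in the open left half-plane. Hence $G(z)=\int_0^\infty\phi(u)e^{-zu}du$ for a real integrable $\phi$.

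On the imaginary axis, $|\Pi|=1$ and $|\Pi'(z)|\le2\sum_{s\in S}s/|z|^2$. Since $\mu\ge2$, (B.4) gives there

$$|G(z)|\le\frac m{|z+m|},\qquad|G'(z)|\lesssim\frac{Km}{|z+m|^2}.$$

By Plancherel's theorem, $\|\phi\|_2^2\lesssim m$ and $\|u\phi\|_2^2\lesssim K^2/m$. The Cauchy-Schwarz inequality on $(0,1/m)$ and $(1/m,\infty)$ then gives $\|\phi\|_1\lesssim K$.

Place mass $\frac12\phi(u)du$ at $\rho e^{-u}$ and mass $\frac12(-1)^m\phi(u)du$ at $-\rho e^{-u}$. The resulting signed measure has moments

$$h_t=\begin{cases}\rho^tG(t),&t\equiv m\pmod2,\\0,&\text{otherwise}.\end{cases}$$

Apply Carathéodory's theorem to the compact set $\{\pm(1,\lambda,\dots,\lambda^m):|\lambda|\le\rho\}$. It gives finitely many poles in $[-\rho,\rho]$, with residues of total magnitude at most $\|\phi\|_1$, that produce the same $h_0,\dots,h_m$. We call them the signal modes.

We have $h_0=0$. Lemma 5(c,d) and (B.7) give, for arguments in $\Lambda$,

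$$|h_t|\le K^{O(1)}e^{-L}\frac tm,\qquad|G(t+2)-G(t)|\le K^{O(1)}\frac{\max\{\epsilon_t,\epsilon_{t+2}\}}m.\tag{B.8}$$

**The noise.** Let $\lambda_0=\min\{\rho,e^{-1/T}\}$. Add two modes at $\pm\lambda_0$, each with residue $\Gamma/4$. Drive them by independent process noises, scaled so that each contributes stationary output variance $\Sigma/2$. The signal modes start at zero and carry no noise, and $R=0$.

The output noise then has covariance $\Sigma\lambda_0^{|j|}$ at even lags $j$ and zero at odd lags. Its two parity classes are thus independent first-order autoregressions with coefficient $\lambda_0^2$.

Let $\Sigma\Omega$ be the covariance matrix of one episode, and let $h=(h_0,\dots,h_{T-1})^\top$. Then

$$h^\top\Omega^{-1}h=h_0^2+h_1^2+\frac1{1-\lambda_0^4}\sum_{t=0}^{T-3}(h_{t+2}-\lambda_0^2h_t)^2.\tag{B.9}$$

For $t\in\Lambda$ in this sum, write

$$h_{t+2}-\lambda_0^2h_t=\lambda_0^2\rho^t\big(G(t+2)-G(t)\big)+(1-\lambda_0^2/\rho^2)h_{t+2}.$$

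Here $\lambda_0^2\rho^t\max\{\epsilon_t,\epsilon_{t+2}\}\le e^{-L}$. We also have

$$0\le1-\lambda_0^2/\rho^2\lesssim Km/T^2.$$

Indeed, for $\rho\le1$ this quantity is at most $2/T$. For $\rho>1$ it is at most $2/T+2\min\{1,|\kappa|\}$. In that case $b=T$ and $\beta'\ge|\kappa|$, so (B.2) gives $\min\{1,|\kappa|\}\le M/T\lesssim Km/T^2$.

By (B.8), every difference in (B.9), including the one with $t=0$, therefore has modulus at most $K^{O(1)}e^{-L}/T$. Since $1/(1-\lambda_0^4)\lesssim T$, we obtain

$$h^\top\Omega^{-1}h\le K^{O(1)}e^{-2L}.$$

**The two systems.** Multiply the residues of the signal modes by $+\delta\Gamma$ or by $-\delta\Gamma$, and keep the two noise modes fixed. The Kullback-Leibler divergence between the two laws of the $N$ episodes is $2\delta^2e^{2L}h^\top\Omega^{-1}h$.

Take $\delta=K^{-c_1}$ with a sufficiently large absolute constant $c_1$. Then this divergence is at most $1/2$. Also $\delta\|\phi\|_1\le1/2$, so both systems satisfy Assumptions 1 and 2.

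By Pinsker's inequality, the two laws are within total variation distance $1/2$. The two values of $H_k$ differ by $2\delta\Gamma h_m$. Hence, under one of the systems, any given estimator errs by at least $\delta\Gamma h_m$ with probability at least $1/4$. By Lemma 5(a),

$$\mathcal E_k(T,N)\ge\tfrac12\delta\Gamma\rho^m\Pi(m)W(m)\ge K^{-O(1)}\Gamma\rho^me^{-J}.$$

This completes the proof of Theorem 2. ∎

For Remark 3, omit the noise modes and take $R=\Sigma$, so that $\Omega=I$. Build $h$ with $L+\frac12\log T$ in place of $L$. Then (B.8) gives $\|h\|_2^2\le K^{O(1)}e^{-2L}$, and the last step applies unchanged.

## Appendix C. Proof of Corollary 3

**Part 1.** The condition $N\ge N_*$ is equivalent to $\xi=\xi_*$, and hence to $\nu'=1/2$ on all of $(0,T)$. Otherwise $\nu'<1/2$ on an interval. By Lemma 4,

$$J\le\frac12\int_0^T\log\frac{m+s}{m-s}\,ds=J_\infty,$$

with equality exactly when $N\ge N_*$.

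By Section 4.1 and Appendix B, the square root of the value of Problem 2, divided by $\rho^m$, lies between the two bounds in (4). As $N\to\infty$ it tends to $E$. Thus

$$|\log E+J_\infty|\le c_0\log(2+J_\infty),$$

and the bound on the ratio for $N\ge N_*$ follows.

For fixed $\rho$, both $J$ and $J_\infty$ are homogeneous of degree one in $(m,T,L)$. When $m/T$ and $L/L_*<1$ are fixed, $J_\infty-J$ is therefore a fixed positive multiple of $T$. This gives the exponential growth.

**Part 2.** Integration by parts and the substitution $sy=1/\sin\theta$ give

$$\int_0^b\operatorname{arcosh}\max\{1,sy(t)\}\,dt=b\chi(s).\tag{C.1}$$

For $\xi\le\sigma T^2$ we have $q=\sigma y$, so $\ell=b\chi(\sigma)$. If $T\ge L/\chi(\sigma)$, it follows that $b=L/\chi(\sigma)$ and $\xi=\sigma b^2$. Neither depends on $T$.

**Part 3.** Here $\sigma\ge0$, so (B.2) reads $J\asymp b^2\min\{1,\beta\}/m$. By (B.1) and (C.1), $b\chi(\beta)\le\ell\le b\chi(2\beta)$. Since $\chi(s)\asymp\operatorname{arsinh}s$, we get

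$$\min\{L,L_*\}\asymp b\operatorname{arsinh}\beta.$$

As $L_*\gtrsim T\ge b$, this implies $b\min\{1,\beta\}\asymp\min\{b,L\}$.

If $b<T$, then $L<L_*$ and $\beta=\sigma$, so $b\asymp L/\kappa$. If $b=T$, then $\beta\ge\sigma$, so $L\gtrsim\kappa T$. In both cases $b\asymp T_e$, which proves the claim. ∎
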